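# Facets from SP-partition inequalities for survivable networks with arbitrary connectivity types

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the SP-partition inequalities of the edge survivable network design polytope for arbitrary connectivity types. Suppose that no edge between two sets of the partition is essential, and that each set $V_i$ induces an $(r(V_i)+1)$-edge connected subgraph. Under these assumptions we give a necessary and sufficient condition, checkable in linear time, for the inequality to define a facet. For types at most 3, Almathkour, Magnouche, Mahjoub and Taktak had obtained separate necessary conditions and sufficient conditions. We show that the question is NP-complete without the assumption on the sets, even when all types equal 3. For a class of partitions with enough edges between their sets, we lift the inequalities explicitly to facets whose contracted graph need not be series–parallel. Finally, we prove that the trivial and SP-partition inequalities describe the polytope of a series–parallel graph whenever its nodes of odd type satisfy an ordering condition.

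*Keywords:* survivable networks; series–parallel graph; SP-partition inequality; facet; lifting; polytope

## 1. Introduction

A communication network should keep its important sites connected when links fail. Since sites differ in importance, the amount of protection usually varies from one to another. Exact methods for designing such networks depend on strong valid inequalities, so it is useful to know which members of a class of inequalities define facets. We consider this question for the SP-partition inequalities.

### 1.1. The survivable network design problem

Let $G=(V,E)$ be a graph in which each node $v$ has a *connectivity type* $r(v)\in\mathbb Z_+$. An edge set is a *solution* if it contains $\min\{r(s),r(t)\}$ edge-disjoint paths between any two nodes $s,t$. The *edge survivable network design problem* (ESNDP) asks for a solution of minimum weight.

Let $\pi=(V_1,\dots,V_p)$ be a partition of $V$, and let $G_\pi$ be obtained by contracting its sets. When $G_\pi$ is series–parallel, the SP-partition inequality gives a lower bound on the number of edges that a solution uses between the sets.

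### 1.2. Our contributions

Almathkour et al. (2025, Theorems 2 and 3) study these inequalities for types in $\{0,1,2,3\}$. Their necessary conditions include the 2-node connectivity of $G_\pi$. Their sufficient conditions cover one configuration: the sets have types 1 and 3, and $G_\pi$ has a Hamiltonian cycle on which the sets of type 3 are consecutive. They also require each $V_i$ to induce an $(r(V_i)+1)$-edge connected subgraph, where $r(V_i)$ is the largest type in $V_i$. We call a partition with this last property *solid*.

We prove the following.

1. For solid partitions with no essential edge between their sets, we determine exactly when the inequality defines a facet. There is no bound on the types (Theorems 1 and 2, Corollary 1). The necessary part does not need solidity. Corollary 2 makes the answer explicit for types at most 3.
2. Under conditions on the types, the numbers of edges between the sets and the connectivity of the sets, we give explicit lifted inequalities that define facets when $G_\pi$ is not series–parallel, for example when $G$ is complete (Theorem 3).
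3. We describe the whole polytope for series–parallel graphs whose nodes of odd type satisfy an ordering condition (Theorem 5). The condition always holds if all types are equal or all are even.
4. Without solidity, deciding whether an SP-partition inequality defines a facet is NP-complete, even when all types equal 3 (Theorem 6).

### 1.3. Literature review and related works

Chopra (1994) introduced the inequalities for outerplanar graphs and a uniform odd type, with multiple copies of edges allowed. Didi Biha and Mahjoub (1996) extended them to series–parallel graphs and described the polytope of these graphs for every uniform type. Barbato et al. (2023) later gave a box-totally dual integral system for the version with multiple copies. For a uniform odd type, Bendali et al. (2010) give facet conditions, in which $G_\pi$ is outerplanar. They also study a lifting by shortest-path coefficients that goes back to Chopra. Theorem 3 extends that idea to nonuniform types.

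Kerivin (2000) proved the validity of the inequalities for arbitrary types. Kerivin and Mahjoub (2005) described the polytope of series–parallel graphs when all types are even, and we use their theorem in Section 4. Didi Biha et al. (2008) and Slama (2008) study types in $\{1,2\}$ and $\{1,k\}$ on subclasses of series–parallel graphs. Theorem 5 instead restricts the positions of the types.

Recursion along a 2-tree is a standard tool (Wald and Colbourn, 1983). Gluing convex combinations along a 2-node cutset is also standard, as is the use of copies of a cycle together with a spanning tree to build solutions in the uniform case.

### 1.4. Organization of the paper

Section 2 defines the polytope and the inequalities. Section 3 contains the facet results, Section 4 the complete description, and Section 5 the hardness result. Section 6 concludes. Two proofs are deferred to the Appendix.

### 1.5. Notations

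Graphs are loopless and may have parallel edges. We write $G(W)$ for the subgraph induced by $W$, $\delta(W)$ for the cut of $W$, and $[U,W]$ for the set of edges between $U$ and $W$. The set of edges between different sets of $\pi$ is $\delta(\pi)$. We let $x(F)=\sum_{f\in F}x(f)$. A graph with one node is $q$-edge connected for every $q$. A graph is *series–parallel* if it has no $K_4$ minor.

A *construction* on $p\ge2$ nodes is an ordering $v_1,\dots,v_p$ together with a family of *pairs*, built as follows. Start with the pair $e_0=\{v_1,v_2\}$. For each later node $w$, choose an existing pair $\{a,b\}$ and add the pairs $wa$ and $wb$. We call $\{a,b\}$ the *base* of $w$, and $w$ a *child* of $\{a,b\}$. The pairs form the edges of a *2-tree* $T$. This is a construction *of the graph $H$* if $H$ has the same nodes and every edge of $H$ joins the two nodes of a pair.

A graph with at least two nodes has a construction if and only if it is series–parallel, and one can be found in linear time (Wald and Colbourn, 1983). Any edge of a given 2-tree can serve as $e_0$. A 2-tree with at least three nodes is chordal and 2-node connected.

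For a pair $e$, let $[e]$ be the set of edges of $H$ that join its nodes. For a pair $e$, and for a node $w$ with base $\{a,b\}$, define recursively

$$H_e=[e]\cup\bigcup_{w\text{ child of }e}H_w,\qquad H_w=H_{wa}\cup H_{wb},$$

$$Z_e=\bigcup_{w\text{ child of }e}Z_w,\qquad Z_w=\{w\}\cup Z_{wa}\cup Z_{wb}.$$

These unions are disjoint, and $H_{e_0}=E(H)$. The set $Z_w$ is the component of $T-\{a,b\}$ that contains $w$, and $H_w$ consists of the edges with an end in $Z_w$. The *branches* of $e$ are the single edges of $[e]$ and the sets $H_w$ of its children.

## 2. Formulation and associated polytope

Put $r(W)=\max_{v\in W}r(v)$ and $con(W)=\min\{r(W),r(V\setminus W)\}$. By Menger's theorem, the incidence vectors of solutions are the integer vectors that satisfy the *cut* and *trivial inequalities*

$$x(\delta(W))\ge con(W)\quad(\emptyset\ne W\subsetneq V),\qquad 0\le x(f)\le1\quad(f\in E).$$

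Their convex hull is ESNDP($G$). When discussing facets, we assume that $E$ is a solution. An edge is *essential* if it lies in every solution. Supersets of solutions are solutions, so the affine hull of ESNDP($G$) is given by the equations $x(f)=1$ for the essential edges $f$.

For a partition $\pi=(V_1,\dots,V_p)$ with $p\geq 2$, let $r(\pi)=\max_i con(V_i)$ and

$$\beta(\pi)=\sum_{i=1}^p\left\lceil\frac{con(V_i)}2\right\rceil-(r(\pi)\bmod 2).$$

If $r(V_i)\ge1$ for all $i$ and $G_\pi$ is series–parallel, then the *SP-partition inequality*

$$x(\delta(\pi))\ge\beta(\pi)\tag{1}$$

is valid (Kerivin, 2000). For $p=2$ it is a cut inequality.

## 3. Valid inequalities and facets

Throughout this section, $r(V_i)\ge1$ for all $i$. We write $H=G_\pi$, $k=r(\pi)$ and $\beta=\beta(\pi)$. The node $v$ of $H$ that represents $V_i$ gets the type $\rho(v)=con(V_i)$, and we put $h(v)=\lceil\rho(v)/2\rceil$. At least two nodes of $H$ have type $k$. If $S$ is a solution of $G$, then $S\cap\delta(\pi)$ is a solution of $H$. In particular, $H$ is connected.

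### 3.1. SP-partition inequalities

Suppose that $H$ is series–parallel, and fix a construction of it. For $F\subseteq E(H)$, let $\lambda_F(e)$ be the edge connectivity between the two nodes of the pair $e$ in $F\cap H_e$. For $w$ with base $\{a,b\}$, let $\lambda_F^-(w)$ and $\lambda_F^+(w)$ be the smaller and the larger of $\lambda_F(wa)$ and $\lambda_F(wb)$. We omit $F$ when it is clear. Then

$$\lambda(e)=|F\cap[e]|+\sum_{w\text{ child of }e}\lambda^-(w).\tag{2}$$

Induction on (2) gives

$$|F\cap H_e|=\lambda(e)+\sum_{y\in Z_e}\lambda^+(y),\qquad |F\cap H_w|=\lambda^-(w)+\sum_{y\in Z_w}\lambda^+(y).\tag{3}$$

Minimum cuts in $F\cap H_{wa}$ and $F\cap H_{wb}$ combine into a cut $\delta(W)$ with $w\in W\subseteq Z_w$. Hence, if $F$ is a solution and $\rho(v_1)=k$, then

$$\lambda^-(w)+\lambda^+(w)\ge\rho(w),\qquad\text{and so}\qquad\lambda^+(w)\ge h(w).\tag{4}$$

For each pair $e$, define

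$$\operatorname{lo}(e)=\sum_{w\text{ child of }e}\left\lfloor\frac{\rho(w)}2\right\rfloor,\qquad \operatorname{hi}(e)=|[e]|+\sum_{w\text{ child of }e}\left\lceil\frac{\rho(w)}2\right\rceil .$$

Put $d(e_0)=k$, and put $d(e)=\rho(w)/2$ for the two pairs $e$ added with $w$. The construction is *admissible* if

- **(A1)** $\rho(v_1)=\rho(v_2)=k$;
- **(A2)** $\rho(v_i)$ is odd for all $i\ge3$;
- **(A3)** $\operatorname{lo}(e)<d(e)<\operatorname{hi}(e)$ for every pair $e$.

We first state that these conditions are necessary.

**Theorem 1.** *Suppose that no edge of $\delta(\pi)$ is essential and that inequality (1) defines a facet of* ESNDP($G$). *Then*

1. *every construction of $G_\pi$ has a pair whose two nodes have type $k$;*
2. *every construction of $G_\pi$ that satisfies* (A1) *is admissible.*

*Proof.* See Appendix A.1. □

For the converse, call a construction *monotone* if it satisfies (A1) and no node has a larger type than a node of its base.

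Conditions (A1), (A2) and the inequalities $\operatorname{lo}(e)<d(e)$ imply monotonicity. This is clear for the children of $e_0$. If $w$ is a child of a pair $va$ added with $v$, then $\lfloor\rho(w)/2\rfloor<\rho(v)/2$. Both types are odd, so $\rho(w)\le\rho(v)$. Moreover, $\rho(v)\le\rho(a)$ by induction.

**Lemma 1.** *Suppose that the construction is monotone. Let $F\subseteq E(H)$ satisfy $\lambda(e_0)\ge k$ and*

$$\lambda^-(w)\le\rho(w)\le\lambda^-(w)+\lambda^+(w)\qquad\text{for all }w\notin e_0 .$$

*Let $S$ be the union of $F$ and of an $r(V_i)$-edge connected spanning subgraph of each $G(V_i)$. Then $S$ is a solution of $G$.*

*Proof.* Let $W\subset V$ and $\kappa=con(W)\geq 1$. We identify the nodes of $H$ with the sets of $\pi$.

Suppose that $W$ separates the two sets of a pair $e$ and splits neither of them. We claim that $S\cap\delta(W)$ has at least $\lambda(e)$ edges that lie in $H_e$ or inside sets of $Z_e$. It contains $F\cap[e]$. A child $w$ of $e$ that is split by $W$ contributes at least $\rho(w)\ge\lambda^-(w)$ edges. A child $w$ that is not split is separated from one set of $e$, and contributes at least $\lambda^-(w)$ edges by induction. The claim now follows from (2).

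If $W$ splits a set with $r(V_i)\ge\kappa$, then $|S\cap\delta(W)|\ge\kappa$. Otherwise each side of the cut contains a whole set with $r(V_i)\ge\kappa$. Then $\kappa\le k$, and $v_1,v_2$ are not split. If they are separated, we apply the claim to $e_0$.

If they are not, we may assume that both lie outside $W$. Let $w$ be the earliest set in $W$ with $\rho(w)\ge\kappa$, and let $\{a,b\}$ be its base. By monotonicity, $a$ and $b$ are not split. By the choice of $w$, they lie outside $W$. The claim for $wa$ and $wb$ gives $|S\cap\delta(W)|\ge\rho(w)\ge\kappa$. □

**Theorem 2.** *Suppose that $\pi$ is solid and that $G_\pi$ has an admissible construction. Then* ESNDP($G$) *is full dimensional, and inequality (1) defines a facet of it.*

*Proof.* Write $\rho(w)=2j_w+1$ for $w\notin e_0$. Let $\mathcal B(e,i)$ be the family of sets $F\subseteq H_e$ such that $\lambda(e)=i$ and

$$\lambda^+(w)=j_w+1,\qquad\lambda^-(w)\ge j_w\qquad\text{for all }w\in Z_e .$$

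In such a set, call a branch of $e$ *low* if it is an unused edge, or if it is a set $H_w$ with $\lambda^-(w)=j_w$. Otherwise call it *high*. By (3), a branch uses exactly one more edge when it is high than when it is low.

The pair $e$ has $\operatorname{hi}(e)-\operatorname{lo}(e)$ branches, and $\lambda(e)-\operatorname{lo}(e)$ of them are high. The branches can be chosen independently, subject only to this count. By induction and (A3), each branch can be low and can be high. Thus $\mathcal B(e,i)\ne\emptyset$ for all integers $i$ with $\operatorname{lo}(e)\le i\le\operatorname{hi}(e)$.

**Claim 1.** *Let $I(e)=\{\lfloor d(e)\rfloor,\lceil d(e)\rceil\}$. If $c(F)$ is constant on $\mathcal B(e,i)$ for each $i\in I(e)$, then the vector $c$ takes a single value on $H_e$.*

*Proof.* We use induction on $|Z_e|$. By (A3), we can choose $i\in I(e)$ with $i<\operatorname{hi}(e)$, and also with $i>\operatorname{lo}(e)$ if $e$ has at least two branches.

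A branch $H_w$, with $e=\{a,b\}$, is then low in some member of $\mathcal B(e,i)$. Keep the other branches fixed and vary this one. It follows that $c(F)$ is constant on

$$\big(\mathcal B(wa,j_w)\times\mathcal B(wb,j_w+1)\big)\ \cup\ \big(\mathcal B(wa,j_w+1)\times\mathcal B(wb,j_w)\big).$$

By induction, $c$ takes a single value on $H_{wa}$ and a single value on $H_{wb}$. By (3), a member of the second product has one more edge in $H_{wa}$, and one fewer in $H_{wb}$, than a member of the first. So the two values agree, and $c$ takes a single value on each branch.

Given two branches, some member of $\mathcal B(e,i)$ has the first high and the second low. Exchanging these states shows that their values agree. □

By (3), every $F\in\mathcal B(e_0,k)$ has $k+\sum_{w\notin e_0}h(w)=\beta$ edges. Let $E_0=E\setminus\delta(\pi)$. By Lemma 1 and solidity, the sets $F\cup E_0$ and $F\cup(E_0\setminus\{f\})$, for $f\in E_0$, are solutions. They satisfy (1) with equality.

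Let $cx=\gamma$ hold on the face defined by (1). Comparing these solutions gives $c=0$ on $E_0$. Claim 1 then shows that $c$ is constant on $\delta(\pi)$. Hence the face has dimension $|E|-1$. Finally, a member of $\mathcal B(e_0,k+1)$ together with $E_0$ is a solution outside the face. □

**Corollary 1.** *Suppose that $\pi$ is solid, $G_\pi$ is series–parallel, and no edge of $\delta(\pi)$ is essential. Then (1) defines a facet if and only if $G_\pi$ has an admissible construction. This condition can be checked in linear time.*

*Proof.* The equivalence follows from Theorems 1 and 2. To check the condition, find any construction and look for a pair of nodes of type $k$. If there is none, the answer is negative. Otherwise rebuild the same 2-tree from that pair and test (A2) and (A3). □

For example, let $G$ be $K_{2,n}$ with all edges doubled, and let $\pi$ consist of singletons. Give type $k\ge3$ to the two nodes on one side, and type 3 to the other $n$ nodes. Then $x(E)\ge2n+k$ defines a facet whenever $n<k<2n$. So these facets occur for even $k$, and on graphs that are not outerplanar.

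### 3.2. Low connectivity types

Let $K$ be the set of nodes of $H$ of type $k$. If every component of $H-K$ has exactly two neighbors, let $H^*$ be obtained from $H(K)$ by adding, for each component, one edge between its neighbors.

**Corollary 2.** *Under the assumptions of Corollary 1, suppose that $k\le3$ and $p\ge3$. Then (1) defines a facet if and only if $H$ is 2-node connected and, when $k\ge2$, the following hold.*

1. *All nodes outside $K$ have type 1.*
2. *Every component of $H-K$ has exactly two neighbors.*
3. *Either $|K|=2$ and $H^*$ has at least $k+1$ edges, or $k=3$, $|K|\ge3$ and $H^*$ has a Hamiltonian cycle whose consecutive nodes are joined by at least two edges.*

*Proof.* See Appendix A.2. □

In particular, such a facet with $r(\pi)=3$ never involves a set of type 2.

### 3.3. Lifted SP-partition inequalities

We no longer assume that $H$ is series–parallel. Let $N$ be the set of its nodes of type at least 2, and suppose that $|N|\ge3$.

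Let $T$ be a 2-tree on $N$. Assign to each node $v\notin N$ a triangle $\Delta(v)$ of $T$. Form $T^+$ from $T$ by joining each such $v$ to the nodes of $\Delta(v)$ and to the other nodes assigned to the same triangle. For $f\in\delta(\pi)$, let $\operatorname{dist}(f)$ be the distance in $T^+$ between the ends of $f$.

**Theorem 3.** *Suppose that*

1. *$T$ has a construction satisfying* (A1), (A2) *and $\operatorname{lo}(e)<d(e)$ for all pairs $e$;*
2. *$H$ has at least $\lceil d(e)\rceil-\operatorname{lo}(e)$ edges on each pair $e$;*
3. *each $v\notin N$ is adjacent in $H$ to all three nodes of $\Delta(v)$;*
4. *each $G(V_i)$ is $(\max\{k,r(V_i)\}+1)$-edge connected.*

*Then the following inequality is valid and defines a facet of* ESNDP($G$):

$$\sum_{f\in\delta(\pi)}\operatorname{dist}(f)\,x(f)\ge\beta(\pi).\tag{5}$$

Conditions 2–4 hold, for example, if $G$ is complete and every set has at least $r(V)+2$ nodes. If all nodes of $N$ have type 3, then $T$ may be any triangulated polygon.

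*Proof.* Let $F$ be a solution of $H$. Replace each edge by a new copy of a shortest path in $T^+$. This gives a solution with $\operatorname{dist}(F)$ edges. It contains a spanning forest in which each tree has exactly one node of $N$. Contract the $p-|N|$ edges of this forest and discard loops. Each $v\notin N$ is merged into a node of $\Delta(v)$, so all remaining edges lie on pairs of $T$. By (1), at least $\beta-(p-|N|)$ edges remain. Hence (5) is valid.

By Condition 4, any solution of $H$ becomes a solution of $G$ when we add all edges inside the sets, or all but one. Indeed, a cut that splits $V_i$ keeps at least $\max\{k,r(V_i)\}$ edges, and a cut with $con(W)>k$ splits the unique set with $r(V_i)>k$. It therefore suffices to prove the facet property in $H$.

Let $B$ be any set with $\lceil d(e)\rceil-1-\operatorname{lo}(e)$ edges on each pair $e$. By Condition 2, we can choose $B$ to avoid one prescribed edge on each pair. By (2) and (3),

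$$\lambda_B(e)=\lceil d(e)\rceil-1\quad\text{for all }e,\qquad |B|=\beta-(p-1).$$

The construction is monotone. Lemma 1, applied to singletons, shows that $(N,B)$ is a solution for the types $\rho-1$. In particular, it is connected.

**Claim 2.** *Let $A\subseteq E(H)\setminus B$ be such that $A\cup B$ connects all nodes. Suppose that $A$ contains a path from $W$ to $N\setminus W$ whenever $W\subset N$ and both these sets are nonempty and connected in $T$. Then $A\cup B$ is a solution.*

*Proof.* A violated cut $\delta(U)$ has $con(U)\ge2$. It must contain exactly $con(U)-1$ edges of $B$ and no edge of $A$. So $W=U\cap N$ defines a minimum cut between two nodes of the connected graph $(N,B)$. Both sides of such a cut are connected. The path in $A$ from $W$ to $N\setminus W$ crosses $\delta(U)$, a contradiction. □

Let $cx=\gamma$ hold on the face defined by (5). Let $H^0$ consist of the edges on pairs of $T$ and the edges from each $v\notin N$ to $\Delta(v)$.

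Keep one edge from each parallel class of $H^0$, and choose $B$ disjoint from the resulting graph. This graph is 2-node connected. By Claim 2, each of its spanning trees forms with $B$ a solution in the face. Any two of its edges lie on a common cycle, so they can be exchanged between two spanning trees. Varying the chosen parallel edges, we find that $c$ has a single value $c_0$ on $H^0$, and that $\gamma=c_0\beta$. Adding one more edge to a spanning tree shows that the face is proper.

Now let $f=uv$ be an edge outside $H^0$, and put $D=\operatorname{dist}(f)$. We extend $f$ to a path $P$ between two nodes $z,z'\in N$ at distance $D$ in $T$, by adding one edge of $H^0$ at each end of type 1. Write $\Delta(y)=\{y\}$ for $y\in N$.

- If $u,v\in N$, take $z=u$ and $z'=v$. Distances between nodes of $N$ are the same in $T$ and $T^+$.
- If $u,v\notin N$ and $\Delta(u)=\Delta(v)$, take any two nodes of this triangle.
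- Otherwise, say $u\notin N$. The nonempty clique $\Delta(v)\setminus\Delta(u)$ lies in one component of $T-\Delta(u)$. As $T$ has no $K_4$ minor, some $z\in\Delta(u)$ has no neighbor in that component. Every node of $\Delta(v)$ is then one step farther from $z$ than from $\Delta(u)$. Take $z'=v$ if $v\in N$, and choose $z'$ symmetrically otherwise. The distance from $z$ to $z'$ equals the distance from $\Delta(u)$ to $\Delta(v)$ plus the number of ends of type 1, which is $D$.

For $0<i<D$, the nodes at distance $i$ from $z$ in $T$ contain a minimal $z$–$z'$ separator $e_i$. Minimal separators of chordal graphs are cliques. Since $T$ is 2-node connected and has no $K_4$ minor, $e_i$ is a pair.

Let $X=V(P)\cup e_1\cup\dots\cup e_{D-1}$. Let $A$ consist of $P$, one edge on each $e_i$, and a forest of $p-|X|$ edges of $H^0$ that attaches all other nodes to $X$. Then

$$\operatorname{dist}(A)=(D+|V(P)|-2)+(D-1)+\big(p-|V(P)|-2(D-1)\big)=p-1 .$$

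The set $A$ has at most one edge on each pair, so we can choose $B$ disjoint from it. The set $A\cup B$ connects all nodes.

Suppose that $W$ and $N\setminus W$ are nonempty and connected in $T$, and that no path of $A$ joins them. Then $z$ and $z'$ lie on the same side, say $W$. Being connected, $W$ meets every $e_i$, and hence contains it. Every node of $N$ is joined by $A$ to $z$ or to some $e_i$. Thus $W=N$, a contradiction.

By Claim 2, $A\cup B$ is a solution in the face. Its only edge outside $H^0$ is $f$, so $c(f)=c_0D$. Hence $c=c_0\operatorname{dist}$, and the face is a facet. □

## 4. Reduction operations and a complete description

Call a construction of $G$ *ordered* if, for every node $v$ of odd type, all earlier nodes have type at least $r(v)$ and all later nodes have type at most $r(v)$. Type 0 is allowed. If all types are equal, or all are even, then every construction is ordered. We use the following result.

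**Theorem 4** (Kerivin and Mahjoub, 2005). *If $G$ is series–parallel and all types are even, then* ESNDP($G$) *is given by the trivial and cut inequalities.*

**Theorem 5.** *If $G$ is series–parallel and has an ordered construction, then* ESNDP($G$) *is given by the trivial inequalities and the SP-partition inequalities (1).*

*Proof.* Let $x$ satisfy these inequalities. We show that $x$ is the mean of a random solution. Add edges of value 0 so that every pair carries an edge. The enlarged graph, still called $G$, has the following property.

**(P)** $x(\delta(\pi))\ge\beta(\pi)$ for every partition $\pi$ into at least two connected sets.

Indeed, $G_\pi$ is series–parallel for such a partition. If $\pi$ has a set of type 0, then either $p=2$ and $\beta(\pi)=0$, or that set can be merged with an adjacent one without changing $\beta(\pi)$. Property (P) implies all cut inequalities, because a cut separating two nodes contains one that separates them and has connected sides.

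We use induction on $|V|$, assuming only (P) and the trivial inequalities. A *rounding* of a number $y$ is a random integer in $\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$. Its distribution depends only on $y$. Any vector in $[0,1]^m$ with sum $y$ is the mean of a random subset whose size is a rounding of $y$. This settles the case $|V|=2$.

Suppose that no node other than $v_1$ has odd type. If $r(v_1)$ is odd, it exceeds all other types, and lowering it by one changes no requirement. So Theorem 4 applies.

Otherwise let $v_i$, with $i\ge2$, be the last node of odd type. Put $w=v_i$ if $i=|V|$, and $w=v_{i+1}$ if not. Let $\{a,b\}$ be the base of $w$, and let $C=Z_w$. Then

$$r(C)\le\min\{r(a),r(b)\},\tag{6}$$

and either $C$ is a single node of odd type or all types in $C$ are even.

Let $G_2$ consist of the nodes $C\cup\{a,b\}$ and the edges with an end in $C$. Define

$$\varphi=\min\Big\{x\big(\delta_{G_2}(U_a,U_b,U_1,\dots,U_m)\big)-\sum_{t=1}^m\lceil r(U_t)/2\rceil\Big\}.$$

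The minimum is over all partitions of $G_2$ into connected sets with $a\in U_a$, $b\in U_b$ and $m\ge0$. For $m\ge1$, property (P) applied to $U_1,\dots,U_m$ and the rest of $V$ shows that the expression is nonnegative. Hence $\varphi\ge0$.

Reduce $G$ to $G_1$ by deleting $C$ and adding new edges $ab$: we add $\lfloor\varphi\rfloor$ edges of value 1 and one of value $\varphi-\lfloor\varphi\rfloor$. To check (P) in $G_1$, take a partition of $G_1$ into connected sets.

- If $a$ and $b$ lie in the same set, add $C$ to it. Neither side of the inequality changes.
- Otherwise take a partition attaining $\varphi$. Add $U_a$ and $U_b$ to the sets of $a$ and $b$, and add $U_1,\dots,U_m$ as new sets. By (6), both sides increase by $\sum_t\lceil r(U_t)/2\rceil$.

So (P) holds in $G_1$. By induction, the reduced vector is the mean of a random solution $F_1$ of $G_1$. The number of new edges in $F_1$ is a rounding of $\varphi$.

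**Claim 3.** *There are a random set $F_2\subseteq E(G_2)$ with mean $x|_{E(G_2)}$ and a rounding $\mu$ of $\varphi$, defined jointly, such that $F_2$ has $\mu$ edge-disjoint $a$–$b$ paths and $|F_2\cap\delta(W)|\ge r(W)$ for all nonempty $W\subseteq C$.*

*Proof.* **Case 1: all types in $C$ are even.** Give $a$ and $b$ an even type $M\ge\max\{\varphi,r(C)\}$. Add to $G_2$ edges $ab$ of total value $M-\varphi$, all but one of them having value 1. Every $a$–$b$ cut of $G_2$ has value at least $\varphi$, so all cut inequalities hold. Theorem 4 gives a random solution. Let $F_2$ be its part in $G_2$, and let $\mu$ be $M$ minus the number of added edges that it uses.

**Case 2: $C=\{w\}$ and $r(w)=2j+1$.** Let $y_1\le y_2$ be the total values of the edges from $w$ to its two neighbors. Then

$$y_1+y_2\ge2j+1,\qquad\varphi=\min\{y_1,\ y_1+y_2-j-1\}.$$

It suffices to find roundings $Y_1,Y_2$ of $y_1,y_2$ such that $Y_1+Y_2\ge2j+1$ and $\mu=\min\{Y_1,Y_2\}$ is a rounding of $\varphi$. We can then choose edge subsets of these sizes with the required means.

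Let $\theta$ be uniform in $(0,1)$, and put $Y_1=\lfloor y_1+\theta\rfloor$. If $y_1\ge j$ and $y_2\ge j+1$, take $Y_2=\lfloor y_2+\theta\rfloor$. Then $Y_1+Y_2\ge 2j+1$, $\mu=Y_1$ and $\varphi=y_1$.

Otherwise take $Y_2=\lceil y_2-\theta\rceil$, so that $Y_1+Y_2>y_1+y_2-1\ge2j$. If $y_1<j$, then $Y_1\le j<Y_2$, and again $\mu=Y_1$ and $\varphi=y_1$. If $y_2<j+1$, then $Y_1,Y_2\in\{j,j+1\}$. In this case $\mu=Y_1+Y_2-j-1$ lies in $\{j,j+1\}$ and has mean $\varphi$. □

Couple $F_1$ and $F_2$ so that $F_1$ has exactly $\mu$ new edges. Replace these edges by $F_2$. The resulting set $F$ has mean $x$, and it meets all requirements between nodes outside $C$.

Consider a cut that separates $v\in C$ from $a$. Either it separates $a$ from $b$, or it contains $\delta(W)$ for some $W$ with $v\in W\subseteq C$. By (6) and Claim 3, it has at least $r(v)$ edges of $F$. Being joined by $q$ edge-disjoint paths is a transitive relation, so $F$ meets the remaining requirements as well. □

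The ordering condition cannot be omitted, even for outerplanar graphs. Take a 6-cycle with doubled edges and alternating types 3 and 2, and add a triangle on the nodes of type 2. Give value $3/4$ to the cycle edges and $1/4$ to the triangle edges.

A partition into $p$ sets has value at least $3p/2$. This proves (1), unless the partition consists of three arcs that each contain a node of type 3. In that case at least two triangle edges are cut, so the value is at least $5=\beta(\pi)$. Thus all inequalities (1) hold, and $x(E)=39/4$.

However, every solution has at least ten edges. A smaller one would have degree exactly 3 at each node of type 3, and no triangle edge. It would have three single links on the cycle, and two of them would form a cut separating nodes of type 3.

## 5. Complexity of recognizing facets

We now show that, unless P = NP, no polynomial-time criterion extends Corollary 1 to all partitions.

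**Theorem 6.** *Deciding whether a given SP-partition inequality defines a facet is NP-complete. This holds even if all types equal 3, $G$ is 4-edge connected, $G_\pi$ is outerplanar, and every $G(V_i)$ is 2-edge connected.*

*Proof.* The affine hull of the polytope can be computed in polynomial time. A facet is certified by affinely independent solutions in the face and one solution outside it. So the problem is in NP.

**The formula.** Let $\Phi$ be an instance of SAT. Take copies $\Phi',\Phi''$ on disjoint variables, and form the clauses $C'\vee C''$ for all $C'\in\Phi'$ and $C''\in\Phi''$. We then apply a variant of the usual reduction of occurrences (Tovey, 1984). For each variable $\xi$, list its occurrences with the positive ones first. Replace them by new variables $\xi_1,\dots,\xi_t$, and add the clauses $\neg\xi_i\vee\xi_{i+1}$ for $i<t$. Call the result $\Psi$.

An assignment satisfying $\Psi$ cannot make both a positive and a negative occurrence of $\xi$ true. So if $\Psi$ is satisfiable, then so is $\Phi$.

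Conversely, suppose that $\Phi$ is satisfiable. Then either copy, or both, can be used to satisfy all clauses $C'\vee C''$. In a copy that is not used, a chain $\xi_1,\dots,\xi_t$ may switch from false to true at any position. Therefore:

- **(F1)** for each variable, $\Psi$ can be satisfied without using a literal of that variable;
- **(F2)** for each clause, $\Psi$ can be satisfied with two true literals in that clause.

Each clause of $\Psi$ has at least two literals, all on distinct variables. After complementing some variables, each variable has at most one negative and at most two positive occurrences. Number the variables $1,\dots,n$.

**The graph.** Start with the cycle

$$o,\ z_0,\ a_1,\ b_1,\ z_1,\ \dots,\ a_n,\ b_n,\ z_n,\ o$$

with all edges doubled. Add *leaves*, each joined to its *center* by two parallel edges: a leaf $a_i'$ at $a_i$, a leaf $b_i'$ at $b_i$, and one leaf at $o$ for each clause. Add single edges $oz_i$ for $0<i<n$, and single edges $a_i'b_i$, $a_ib_i'$, $a_i'o$, $b_i'o$ for all $i$.

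For each variable $i$, add a *negative edge* from $a_i$ to the clause that contains its negative occurrence. Add two *positive edges*, one from $a_i'$ and one from $b_i$, to the clauses that contain its two positive occurrences. If an occurrence is missing, its edge goes to $o$.

All types equal 3. The partition consists of $A_i=\{a_i,a_i'\}$, $B_i=\{b_i,b_i'\}$, the singletons $\{z_i\}$, and the set $O$ formed by $o$ and the clause leaves. Each set is 2-edge connected. The graph $G_\pi$ is a fan with parallel edges, and $\beta(\pi)=2p-1$. The graph $G$ is 4-edge connected, because the cycle is doubled, every leaf has degree at least 4, and every leaf has two edges to the cycle.

**If the face is nonempty, then $\Psi$ is satisfiable.** Take a solution in the face. Let $U$ be $\{O,A_i\}$, $\{O,B_i\}$ or $\{O,A_i,B_i\}$. Contracting $U$ in $G_\pi$ gives two series–parallel pieces that share one node. Their numbers of nodes add up to $p-|U|+2$, and the solution is 3-edge connected on each. Applying (1) to both pieces shows that the solution has at most $2|U|-3$ edges between members of $U$.

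Suppose that the solution uses the negative edge of variable $i$. Then it uses no other edge of $[A_i,O]$. If it also used the positive edge at $b_i$, it would use no other edge of $[B_i,O]$. The leaves $a_i'$ and $b_i'$ would then need the edges $a_i'b_i$ and $a_ib_i'$. This gives four edges between $O$, $A_i$ and $B_i$, which is impossible.

So the solution never uses both a negative and a positive edge of the same variable. Every clause leaf needs one of these edges. Hence $\Psi$ is satisfiable.

**If $\Phi$ is satisfiable, then the face is a facet.** Call $F\subseteq\delta(\pi)$ *good* if it meets every leaf and is, in $G_\pi$, the disjoint union of a Hamiltonian cycle and a spanning tree.

A good set, together with all edges inside the sets, is a solution in the face. Indeed, a cut that splits no set has at least three edges of $F$. A cut that separates two leaves from their centers has at least four edges. Suppose that a cut separates exactly one leaf from its center. After the other sets are contracted, $F$ joins this leaf to its center by a path, which supplies a third edge.

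We use good sets of the following form. Take all edges between $o$ and the nodes $z_i$. For each $i$, take one edge from each of

$$L_i=[z_{i-1},A_i],\qquad M_i=[A_i,B_i],\qquad R_i=[B_i,z_i].$$

Take also two further edges, from two different classes among $L_i\cup[A_i,O]$, $M_i$ and $R_i\cup[B_i,O]$. Such a set is good whenever it meets all leaves. We describe the choice at $i$ by listing three of its five edges, leaving out one edge of $L_i$ and one of $R_i$.

A satisfying assignment gives a good set. For a false variable, choose its negative edge, $a_i'b_i$ and $a_ib_i'$. For a true variable, choose its two positive edges and $a_ib_i'$. By (F1), for any fixed $i$ we can make the other choices so that every choice at $i$ that meets $a_i'$ and $b_i'$ gives a good set.

Let $cx=\gamma$ hold on the face. We compare such choices.

1. Choose $a_i'o$, $b_i'o$ and any edge of $M_i$. The edges of $L_i$ and $R_i$ are also arbitrary. So $c$ is constant on each of $L_i$, $M_i$ and $R_i$.
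2. Choose $a_i'b_i$, $a_ib_i'$ and any further edge of $L_i\cup R_i\cup[A_i,O]\cup[B_i,O]$. So $c$ has a single value $c_i$ on this union.
3. Compare $\{a_i'b_i,a_ib_i',a_i'o\}$ with $\{a_i'b_i,b_i'o,a_i'o\}$. So $c=c_i$ on $M_i$.
4. Choose $a_i'b_i$, $a_ib_i'$ and the second edge of $L_i$. Replacing any one edge $oz_{i-1}$ or $oz_i$ by the second edge of $R_i$ gives another good set. So these edges have value $c_i$.

Thus $c$ is constant on $\delta(\pi)$.

Now let $f$ be an edge between a leaf and its center. We find a good set whose solution remains a solution after $f$ is deleted. Only cuts that separate this leaf, and no other leaf, from its center need checking. It suffices to have two edge-disjoint paths in $F$ between the leaf and its center after the other sets are contracted.

For $a_i'$, choose $\{a_i'b_i,a_ib_i',a_i'o\}$ and use the paths $a_i',B_i,a_i$ and $a_i',O,z_{i-1},a_i$. The leaf $b_i'$ is symmetric. For a clause leaf, (F2) gives two edges belonging to different variables. From their ends, follow the Hamiltonian cycle to $o$ in opposite directions.

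Hence $c(f)=0$. The face has dimension $|E|-1$, so it is a facet. □

## 6. Concluding remarks

For solid partitions with no essential edge between their sets, Conditions (A1)–(A3) decide exactly which SP-partition inequalities define facets, whatever the connectivity types. Recognition becomes NP-complete when the sets are only required to be $(r(V_i)-1)$-edge connected. We have not settled the intermediate case of $r(V_i)$-edge connected sets.

The ordering condition of Theorem 5 is sufficient for a complete description, but we do not claim that it is necessary. The example in Section 4 shows that further inequalities are needed for general series–parallel instances, already with types 2 and 3.

## Appendix A

### A.1. Proof of Theorem 1

Let $T$ be the 2-tree of a construction of $H$, and let $s$ be a node of type $k$.

**Claim A1.** *Every solution $F$ of $H$ has $k$ edge-disjoint paths from $s$ to some neighbor of $s$ in $T$.*

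*Proof.* Construct $T$ with $v_1=s$. Let $w\ne s$ be the earliest node joined to $s$ by $k$ edge-disjoint paths of $F$. It exists because some other node has type $k$. Suppose that $w$ is not adjacent to $s$ in $T$. Then $w$ has a base $\{a,b\}$ that avoids $s$, and we may assume that $\lambda(wa)\ge\lambda(wb)$.

Since $a$ is earlier than $w$, there is a set $W$ with $a\in W$, $s\notin W$ and $|F\cap\delta(W)|<k$. If $b\in W$, add $Z_w$ to $W$. If $b\notin W$, the cut has at least $\lambda(wb)$ edges in $F\cap H_w$. In that case, replace $W\cap Z_w$ by the union of $Z_{wa}$ and the side of $w$ in a minimum $w$–$b$ cut of $F\cap H_{wb}$.

In both cases the number of edges of $F$ in the cut does not increase, and the cut now separates $w$ from $s$. This is a contradiction. □

Let $t$ be the neighbor given by Claim A1, and construct $T$ from $e_0=\{s,t\}$. By (3) and (4),

$$|F|=\lambda(e_0)+\sum_{w\ne s,t}\lambda^+(w)\ \ge\ k+\sum_{w\ne s,t}h(w)\ =\ \beta+\lceil k/2\rceil-h(t)\ \ge\ \beta.\tag{7}$$

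This also recovers the validity of (1).

Call $F$ *tight* if $|F|=\beta$ and $F=S\cap\delta(\pi)$ for a solution $S$ of $G$. Every equation that holds on the facet is a combination of $x(\delta(\pi))=\beta$ and the equations of the essential edges. No edge of $\delta(\pi)$ is essential, so we have the following.

**(∗)** If $\emptyset\ne A\subsetneq E(H)$, then $|F\cap A|$ is not constant over the tight sets $F$.

**1.** Suppose that no neighbor of $s$ in $T$ has type $k$. Fix another node $y$ of type $k$. For a tight set $F$, equality holds throughout (7). Thus $h(t)=\lceil k/2\rceil$, and $\lambda^+(w)=h(w)$ for all $w\ne s,t$. Since $\rho(t)<k$, the number $k$ is even. By (4), $\lambda^-(y)=k/2$. Then (3) gives

$$|F\cap H_y|=k/2+\sum_{w\in Z_y}h(w).$$

The node $t$ may depend on $F$, but the base of $y$ does not. To see this, delete $y$ and its neighbors from $T$, and consider the component that contains $s$. Its neighbors lie in the base of $y$. By 2-node connectivity, they are exactly that base. Hence $Z_y$ and $H_y$ do not depend on $F$ either.

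The set $H_y$ is nonempty and has no edge at $s$. This contradicts (∗).

**2.** Fix a construction that satisfies (A1). We can take $s=v_1$ and $t=v_2$ in (7) for every tight set. By (7) and (4), all tight sets satisfy

$$\lambda(e_0)=k,\qquad\lambda^+(w)=h(w),\qquad\lfloor\rho(w)/2\rfloor\le\lambda^-(w)\le\lceil\rho(w)/2\rceil.\tag{8}$$

By (2), they also satisfy $\operatorname{lo}(e)\le\lambda(e)\le\operatorname{hi}(e)$ for every pair $e$.

Let $w$ have base $\{a,b\}$, and suppose that $\lambda(wa)$ is constant over the tight sets. By (3) and (8), so is $|F\cap H_{wa}|$. The set $H_{wa}$ has no edge at $b$, so (∗) forces it to be empty. Then $\lambda(wa)=0$, and $\lambda(wb)=h(w)\ge1$ is constant. The same argument shows that $H_{wb}$ is empty, a contradiction.

Thus $\lambda(wa)$ is not constant. By (8), $\rho(w)$ is odd, and $\lambda(wa)$ takes both values $(\rho(w)\pm1)/2$. The same holds for $wb$. This proves (A2), and it proves (A3) for all $e\ne e_0$.

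Finally, suppose that $k$ equals $\operatorname{lo}(e_0)$ or $\operatorname{hi}(e_0)$. Then every term of (2) for $e_0$ is constant over the tight sets. By (3), so is the number of edges used in each branch of $e_0$. By (∗), there is only one branch. If it is an edge, that edge is essential, which is excluded. If it is $H_w$, then $k=\lambda^-(w)\le\lambda^+(w)=h(w)\le k$. So $\lambda(wa)$ is constant, which was ruled out above. Hence (A3) holds for $e_0$. □

### A.2. Proof of Corollary 2

By Corollary 1, we must show that the stated conditions hold if and only if $H$ has an admissible construction.

Suppose that it has one. Every pair has at least one branch. By induction, each $H_e$ is a two-terminal series–parallel network on $Z_e\cup e$, so each of its nodes lies on a path between the two nodes of $e$. Since $e_0$ has at least two branches, $H$ is 2-node connected.

Let $k\ge2$. Condition 1 follows from (A1) and (A2), which also give $|K|=2$ when $k=2$. By monotonicity, the base of a node of $K$ lies in $K$. So $T(K)$ is a 2-tree, and the components of $H-K$ are the sets $Z_w$ with $\rho(w)=1$ and base in $K$. This gives Condition 2.

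Let $e\subseteq K$ be a pair with $q(e)$ children of type 3 and $m(e)$ edges in $H^*$. Then

$$\operatorname{lo}(e)=q(e),\qquad\operatorname{hi}(e)=m(e)+2q(e).\tag{9}$$

If $|K|=2$, then (A3) for $e_0$ says that $m(e_0)\ge k+1$. If $|K|\ge3$, then (A3) for the pairs in $K$ says two things:

- each pair lies in at most two triangles of $T(K)$;
- $m(e)\ge2$ whenever $e$ lies in only one triangle.

Equivalently, $T(K)$ is a triangulated polygon whose boundary pairs carry at least two edges of $H^*$. This gives Condition 3.

Conversely, suppose that the stated conditions hold. If $k=1$, redefine $K$ as the two ends of an edge. By 2-node connectivity, Condition 2 then holds and $H^*$ has at least two edges.

If $|K|=2$, start the construction with the pair $K$. Otherwise note that $H^*$ is a minor of $H$, so no two chords of its Hamiltonian cycle cross. Complete it to a triangulated polygon, and start with a construction of that polygon.

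Let $C$ be a component of $H-K$, with neighbors $a$ and $b$. Since $H^*$ has no bridge, $H$ has an $a$–$b$ path that avoids $C$. Hence $H(C\cup\{a,b\})$ remains series–parallel when an edge $ab$ is added, and it has a construction starting from $\{a,b\}$. Append one such construction for each component. As $C$ is connected, it contains exactly one child of $\{a,b\}$.

Conditions (A1) and (A2) hold, and (9) gives (A3) for the pairs in $K$. Any other pair $e$ was added with a node $w$ of type 1, and has $\operatorname{lo}(e)=0$. If $\operatorname{hi}(e)=0$, then the node of the base of $w$ that is not in $e$ would be a cut node of $H$. Thus $\operatorname{lo}(e)<1/2<\operatorname{hi}(e)$, and the construction is admissible. □
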